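# PCA from reduced data with finely quantized noise: exact computational limits under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider samples $Y_i=D_i(S_i+\varepsilon_i)$ or $Y_i=D_iS_i+\varepsilon_i$ in $\mathbb R^p$, $i=1,\dots,n$, with known diagonal matrices $D_i$, low-rank signals $S_i$, and $p/n\to\gamma$. Dobriban, Leeb and Singer found the best spectral shrinkage methods for such data, together with their errors. We construct iid noise laws, depending on $p$, for which these errors can be brought to zero, but for which no efficient method improves on shrinkage. The lower bound is conditional on the learning with errors (LWE) assumption. Our signals have Gaussian factors, and the $D_i$ have iid, finitely valued entries.

The noise is a Gaussian variable whose low-order digits are redrawn from another law. We determine the exact asymptotic risk of efficient covariance estimation and denoising. In particular, the spectral phase transition is the exact computational threshold. At rank one, the noise can be within $p^{-1/2+\eta}$ of Gaussian in total variation, for any $\eta>0$, and the exponent $1/2$ is optimal in this example. At rank $p^{1/7}$, it suffices to round Gaussian noise to multiples of $p^{-1/2}$, with a small jitter.

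## 1 Introduction

Principal component analysis (PCA) estimates the directions along which a high-dimensional signal varies. Its accuracy is usually studied in the spiked model of Johnstone (2001), where

$$S_i=\sum_{k=1}^r \ell_k^{1/2}z_{ik}u_k,\qquad \Sigma_S=\sum_{k=1}^r\ell_ku_ku_k^\top .$$

Dobriban, Leeb and Singer (2016), henceforth DLS, studied two ways of observing these signals through known diagonal matrices:

$$Y_i=D_i(S_i+\varepsilon_i)\qquad\text{(reduced noise)},\tag{1}$$

$$Y_i=D_iS_i+\varepsilon_i\qquad\text{(unreduced noise)}.\tag{2}$$

The main example is *missing data*, which is (1) with Bernoulli($\delta$) diagonal entries. There, PCA finds a spike exactly when $\delta\ell_k>\sqrt\gamma$. DLS derived covariance estimators and denoisers that are optimal among shrinkage rules. Their error formulas are the same for all standardized noise laws with enough moments.

One may hope to do better by using the shape of the noise. For a fixed smooth non-Gaussian density this is possible, and it is cheap: one applies the score function to each entry before PCA (Lesieur et al., 2015; Perry et al., 2018; Jung et al., 2021). This suggests two questions.

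1. **Computation.** Whenever the noise law allows an improvement on shrinkage, can some improvement be found efficiently?
2. **Stability.** How close to Gaussian must the noise be for shrinkage to remain optimal among all estimators?

We study both for a family of noise laws that vary with $p$. Throughout, the factors $u_k,z_{ik}$ are Gaussian and the entries of $D_i$ are iid and finitely valued.

### 1.1 Computational limits

Take a standard Gaussian number and redraw its remainder modulo $h$ from another law. In Sec. 2 we show that, under LWE, efficient estimators gain nothing from this change if $h$ is fine enough and the new law is not superpolynomially sharp. Their best risks are then exactly those of optimal shrinkage (Thm. 2.1). For missing data, these are the formulas of DLS. At fixed rank, $h=\exp(-p^{\eta})$ is fine enough. At rank $r\ge p^\eta$, so is $h=p^{-\eta}\sqrt{r/p}$, which is just below the size of a signal entry.

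### 1.2 Statistical limits

In Sec. 3 we show that, in part of the same range, an unrestricted estimator is consistent for all fixed spike strengths (Thm. 3.1). Under LWE, the first question therefore has a negative answer. For noise with a cosine ripple in its density, we also answer the second question up to a factor $p^\eta$. A suitable ripple of amplitude $p^{-1/2+\eta}$ permits consistency, while one of amplitude $o(p^{-1/2})$ permits no improvement (Cor. 3.2, Prop. 3.3). The statistical results are unconditional. All proofs are in Sec. 4.

## 2 Computational limits

### 2.1 Setup

Fix $\alpha\in(0,1)$ and let $p/n\to\gamma\in(0,\infty)$. All variables below are independent, and all model parameters are known to the estimator.

1. **Signal.** We have $u_k\sim N(0,I_p/p)$, $z_{ik}\sim N(0,1)$ and $1\le r\le p^{1-\alpha}$. The $\ell_k$ lie in a fixed finite subset of $(0,\infty)$.
2. **Reductions.** The diagonal entries $D_{ij}$ have a fixed, finitely supported law and are not almost surely zero.
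3. **Noise.** Let $h=h_p\to0$, and let $w=w_p$ be an even probability density on $\mathbb R/\mathbb Z$. Draw $G_{ij}\sim N(0,1)$ and $\omega_{ij}\sim w$. Then $\varepsilon_{ij}$ is the point of $h(\omega_{ij}+\mathbb Z)$ nearest to $G_{ij}$.

The noise entries are iid, symmetric and sub-Gaussian, with variance $1+O(h)$. Their density is

$$f(x)=\phi_h(x)\,w(x/h),\qquad \phi_h(x)=h^{-1}\,\mathbb P(|G_{11}-x|\le h/2).$$

If $w$ is concentrated near zero, this is a rounded Gaussian with jitter. If $w(t)=1+2a\cos 2\pi t$, it is a nearly Gaussian density with a ripple.

Write $S,Y,D$ for the $n\times p$ arrays of entries. Table 1 collects the remaining notation.

**Table 1: Notation.**

| Quantity | Definition |
|---|---|
| Retained signal | $\kappa=\mathbb P(D_{11}\ne0)$ in (1), $\ \kappa=\mathbb ED_{11}^2$ in (2) |
| Effective spike | $\lambda_k=\kappa\ell_k$ |
| Squared cosines | $c_k^2=\dfrac{(1-\gamma/\lambda_k^2)_+}{1+\gamma/\lambda_k}$, $\quad\tilde c_k^2=\dfrac{(1-\gamma/\lambda_k^2)_+}{1+1/\lambda_k}$ |
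| Covariance risk | $R_{\rm cov}=r^{-1}\,\mathbb E\Vert\hat\Sigma-\Sigma_S\Vert_F^2$ |
| Denoising risk | $R_{\rm den}=(nr)^{-1}\,\mathbb E\Vert\hat S-S\Vert_F^2$ |
| Excess precision | $\Delta=\log\big(\sqrt{r/p}\,/h\big)$ |

A signal entry has size about $\sqrt{r/p}$, so $\Delta$ measures how many of its digits lie above the grid.

We call a procedure *efficient* if it is computed by randomized circuits of polynomial size, reading real inputs to polynomially many bits. This includes all polynomial-time algorithms.

**Assumption LWE.** Let $q=q(m)\ge m^2$ be any polynomially bounded sequence of primes. Let $A_j$ be iid uniform on $\mathbb Z_q^m$. Let the coordinates of $\sigma\in\mathbb Z^m$ and the errors $\epsilon_j$ be iid $N(0,m)$ variables rounded to integers. Then every efficient test has advantage $o(1)$ in distinguishing polynomially many pairs $(A_j,\langle A_j,\sigma\rangle+\epsilon_j \bmod q)$ from uniform pairs.

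This is the usual short-secret form of LWE. By Regev (2009) and Applebaum et al. (2009), it follows from the worst-case hardness, for quantum circuits, of approximating the length of the shortest lattice vector within polynomial factors.

### 2.2 Main result

**Theorem 2.1 (Exact risks of efficient estimation).** *Consider model (1) or (2) under assumptions 1–3.*

1. *There are efficient spectral shrinkage estimators with*
$$R_{\rm cov}=\frac1r\sum_{k=1}^r\ell_k^2(1-c_k^4)+o(1),\qquad R_{\rm den}=\frac1r\sum_{k=1}^r\ell_k(1-c_k^2\tilde c_k^2)+o(1).\tag{3}$$
2. *Assume LWE, and suppose that for some constant $C$ and all large $p$,*
$$\Delta\ge\alpha\log p,\qquad r\Delta\ge p^\alpha,\qquad \log(1/h)\le p^C,\qquad V(w)\le p^C,\tag{4}$$
*where $V(w)$ is the variation of $w$ over one period. Then the risks of all efficient estimators are at least the right sides of (3). Moreover, every efficient unit-vector estimator $\hat u$ satisfies $\mathbb E\langle\hat u,u_k\rangle^2\le c_k^2+o(1)$.*

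Part 2 is the new statement. With a single spike, it says that an efficient method can correlate with the PC only if $\ell>\sqrt\gamma/\kappa$.

For fixed rank and missing data, the estimators in Part 1 agree asymptotically with the Frobenius shrinker and the in-sample denoiser of DLS. For other reductions, one first divides by the nonzero $D_{ij}$ in model (1). In model (2) one multiplies by them, as in Dobriban, Leeb and Singer (2020).

A stronger assumption allows a coarser grid. Suppose LWE holds with modulus and circuit size up to $\exp(m^{b})$, for some $b\in(0,1)$. Then the first two conditions in (4) can be replaced by $\Delta\ge(\log p)^{2+2/b}$; see the end of Sec. 4.2.4.

#### 2.2.1 Comments on the proof

The data are a function of two arrays: a spiked matrix with Gaussian noise, and a noisy copy of the signal modulo $h$. The second array can determine the signal. We show that it nevertheless looks uniform to an efficient observer who knows the first array, the exact PCs, and a close approximation of the scores.

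The reason is that the Gaussian array leaves each score with a Gaussian posterior of variance bounded below. We place an LWE secret inside this leftover uncertainty, and use the PCs as the public LWE matrix. The reduction then knows enough to evaluate the loss of an estimator. It gives up no signal strength, so the constants in (3) are preserved.

### 2.3 Related work

Part 1 is essentially known. It follows DLS and Benaych-Georges and Nadakuditi (2012); see Huang (2018) for growing rank. Statistical limits with Gaussian noise were found by Miolane (2017) and Behne and Reeves (2022), and we use the rank-one formula of the latter.

The closest results on non-Gaussian noise are those of Lesieur et al. (2015), Perry et al. (2018) and Jung et al. (2021). They treat a fixed regular noise law, which enters only through its Fisher information, and they obtain the corresponding gain by a spectral method. Our noise laws vary with $p$ and fall outside that theory.

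Computational lower bounds for spiked models mostly concern sparse or otherwise structured spikes. Reductions from planted clique identify rates (Berthet and Rigollet, 2013; Brennan et al., 2018; Brennan and Bresler, 2019). Sharp constants are known for restricted classes, such as low-degree polynomials (Kunisky et al., 2019; Montanari and Wein, 2022). Thm. 2.1 gives the threshold and the whole risk curve, for unstructured spikes and against all efficient estimators. The price is the special form of the noise.

Our reduction borrows two devices. The exchange of dimension for precision is due to Brakerski et al. (2013). The passage from uniform to Gaussian LWE samples follows Gupte et al. (2022), who related LWE to the continuous LWE problem of Bruna et al. (2021). The idea of separating statistical from computational sample complexity by cryptography goes back to Decatur et al. (1999).

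## 3 Statistical limits

### 3.1 Removing the noise

We now drop the restriction on computation. Put

$$K=r\log(p/h),\qquad a=\int_0^1w(t)\cos(2\pi t)\,dt .$$

**Theorem 3.1 (Consistency at every spike strength).** *Consider missing data under assumptions 1 and 3, with an observation probability $\delta$ that may depend on $p$. If*

$$h\le\sqrt{r/p}\qquad\text{and}\qquad K^6=o(\delta a^2p),$$

*then there are estimators with $R_{\rm cov}\to0$ and $R_{\rm den}\to0$.*

The theorem also covers any reductions satisfying assumption 2, because one can keep only the entries where $D_{ij}$ equals one fixed nonzero value.

The estimator first recovers the signal modulo $h$. It then searches for signed sums of samples whose signals cancel so well that they no longer wrap around. These sums reveal the principal subspace. The search resembles the dual attack on LWE, and the existence of such sums is a random subset-sum phenomenon (cf. Lueker, 1998).

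Checking the hypotheses of Thms. 2.1 and 3.1 gives two examples.

**Corollary 3.2.** *Assume LWE and assumptions 1–3. In each case below, the optimal risks tend to zero, while the optimal efficient risks are given by (3).*

1. *The rank is fixed, $\alpha<1/8$, $h=\exp(-2p^\alpha)$, and $w(t)=1+2p^{-1/2+4\alpha}\cos2\pi t$. Here the noise is within $O(p^{-1/2+4\alpha})$ of $N(0,1)$ in total variation.*
2. *The rank is $\lfloor p^{1/7}\rfloor$, $h=p^{-1/2}$, and $w$ is uniform on $[-1/p,1/p]$. Here (4) holds with $\alpha=1/15$.*

### 3.2 Comparison with matrix completion

DLS point out that their regime has order $p^2$ observed entries, far more than is usual in matrix completion. This many entries can be needed for purely computational reasons.

Take one spike $\ell$, with $h$ from the first example and $w$ from the second. By Thm. 3.1, order $p^{1+7\alpha}$ random entries suffice for consistent completion. Under LWE, efficient methods do not beat the zero estimator at any fixed sampling fraction $\delta\le\sqrt\gamma/\ell$. Shrinkage beats it at every larger fraction.

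### 3.3 Sharpness of the conditions

**Proposition 3.3.** *Under assumptions 1–3, the following hold unconditionally.*

1. *If $\int w\log w=o(1/p)$, the lower bounds of Thm. 2.1 hold for all estimators, whatever $h$ is.*
2. *For missing data, suppose $w$ is supported in $[-1/p,1/p]$ and $h\ge\sqrt{r/p}\,\log^2p$. Then efficient estimators have vanishing risks.*
3. *For the same $w$, efficient estimators also have vanishing risks if $D_i=I_p$, $r$ is fixed, and $p^{-C}\le h\le\sqrt{r/p}$.*

A ripple has $\int w\log w\le2a^2$, so Part 1 shows that the exponent $1/2$ in the first example is optimal. By Part 2, the first condition in (4) locates the onset of hardness at polynomial rank, $h\approx\sqrt{r/p}$, up to an arbitrarily small power of $p$. By Part 3, some condition like the second is needed at fixed rank. We do not determine the least precision that makes the fixed-rank problem hard.

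## 4 Proofs

### 4.1 Preliminaries

Model (1) is equivalent to model (2) with $D_{ij}$ replaced by $1\{D_{ij}\neq0\}$: divide by the nonzero $D_{ij}$ and fill the other entries with fresh noise. We therefore work with (2).

With $\odot$ denoting the entrywise product, define

$$Y^\circ=D\odot S+G,\qquad T_{ij}=D_{ij}S_{ij}/h+\omega_{ij}\bmod1 .$$

By the definition of the noise,

$$Y_{ij}\text{ is the point of }h(T_{ij}+\mathbb Z)\text{ nearest to }Y^\circ_{ij}.\tag{5}$$

Let $U$ have columns $u_k$, let $Z$ have columns $Z_k=n^{-1/2}(z_{ik})_{i\le n}$, and let $L=\mathrm{diag}(\ell_k)$. Then $S=\sqrt n\,ZL^{1/2}U^\top$. We also write

$$S_{ij}=\langle x_i,\xi_j\rangle/\sqrt p,$$

where $x_i=(\ell_k^{1/2}z_{ik})_k$ and $\xi_j\sim N(0,I_r)$ is the $j$-th row of $\sqrt p\,U$.

We use three standard facts. Outside an event of probability $e^{-cp}$, we have $\|U\|,\|Z\|\le2$. Next, $\max|S_{ij}|=O_P(\sqrt{r/p}\log p)$. Finally, an $n\times p$ matrix with independent centered entries bounded by $b$ has operator norm $O_P(b\sqrt n)$.

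### 4.2 Proof of Thm. 2.1

#### 4.2.1 Main argument

Let $B=D\odot Y/\sqrt{\kappa n}$. For each spike value $\ell$ with $\lambda=\kappa\ell>\sqrt\gamma$, put $t_\ell^2=(1+\lambda)(1+\gamma/\lambda)$, and let $c,\tilde c$ be the associated cosines. Let $\hat U_\ell,\hat Z_\ell$ contain the right and left singular vectors of $B$ whose singular values lie within a small fixed distance of $t_\ell$. Let $E_\ell=\mathrm{diag}(1\{\ell_k=\ell\})$.

**Lemma 4.1 (The spectrum).** *With probability tending to one, $\hat U_\ell$ has $\operatorname{tr}E_\ell$ columns. Up to $o_P(1)$ in operator norm,*

$$U^\top\hat U_\ell\hat U_\ell^\top U=c^2E_\ell,\qquad Z^\top\hat Z_\ell\hat U_\ell^\top U=c\tilde cE_\ell,\qquad Z^\top\hat Z_\ell\hat Z_\ell^\top Z=\tilde c^2E_\ell .$$

*The same holds with $Y^\circ$ in place of $Y$.*

**Lemma 4.2 (The Gaussian bound).** *If $\int w\log w=o(1/p)$, every estimator based on $(D,Y^\circ,T)$ obeys the bounds in Part 2 of Thm. 2.1. In particular, taking $w\equiv1$, so does every randomized estimator based on $(D,Y^\circ)$.*

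**Lemma 4.3 (Pseudorandom remainders).** *Assume LWE and (4). Put $\Lambda=1/(h\sqrt p\log p)$, and let $d_1,\dots,d_p$ lie in a fixed finite set of nonzero numbers. Let $g,\xi_1,\dots,\xi_p\sim N(0,I_r)$ and $\omega_j\sim w$ be independent. For large $p$, every efficient test has advantage at most $p^{-2}$ in distinguishing*

$$\big(\xi_j,\ d_j\Lambda\langle\xi_j,g\rangle+\omega_j\bmod1\big)_{j\le p}\tag{6}$$

*from the same $\xi_j$ with independent uniform labels.*

**Part 1.** Summing over the values $\ell$ with $\kappa\ell>\sqrt\gamma$, take

$$\hat\Sigma=\sum_\ell\ell c^2\,\hat U_\ell\hat U_\ell^\top,\qquad \hat S=\sqrt n\sum_\ell\ell^{1/2}c\tilde c\,\hat Z_\ell\hat U_\ell^\top .$$

If more than $r$ singular vectors are selected, output zero. By Lemma 4.1, both $\|\hat\Sigma\|_F^2$ and $\langle\hat\Sigma,\Sigma_S\rangle$ equal $\sum_k\ell_k^2c_k^4+o_P(r)$. Likewise, both $\|\hat S\|_F^2/n$ and $\langle\hat S,S\rangle/n$ equal $\sum_k\ell_kc_k^2\tilde c_k^2+o_P(r)$. The normalized losses are uniformly integrable, so (3) follows.

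**Part 2.** Work on the event $\|U\|\le2$. Given $(D,U,Y^\circ)$, the $x_i$ are independent Gaussian vectors with covariances

$$C_i=(L^{-1}+U^\top D_i^2U)^{-1}\succeq c_0I_r$$

for a constant $c_0>0$. Put $\tau=1/\log p$. We may generate the model in the following order.

1. Draw $(D,U,Y^\circ)$ from its marginal law.
2. Draw Gaussian vectors $\tilde x_i$ with the posterior means of $x_i$ and covariances $C_i-\tau^2I_r$.
3. Set $x_i=\tilde x_i+\tau g_i$, with fresh $g_i\sim N(0,I_r)$.

The $g_i$ are independent of $\mathcal O=(D,U,Y^\circ,\tilde x)$, and $\mathcal O$ can be sampled efficiently given $(D,U)$. With $\tilde S_i=U\tilde x_i$, we have

$$T_{ij}=D_{ij}\tilde S_{ij}/h+D_{ij}\Lambda\langle\xi_j,g_i\rangle+\omega_{ij}\bmod1.\tag{7}$$

Form $T'$ from $T$ by replacing each entry with $D_{ij}\ne0$ by an independent uniform variable. We claim that efficient tests distinguish $(\mathcal O,T)$ from $(\mathcal O,T')$ with advantage $o(1)$.

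To see this, replace the rows one at a time, and consider the step that changes row $i$. By averaging, we can fix $D$. Take a challenge from Lemma 4.3 with $d_j=D_{ij}$; where $D_{ij}=0$, use $d_j=1$ and discard the label. The vectors $\xi_j$ define $U$. Sample the rest of $\mathcal O$, the other rows, and the entries of row $i$ with $D_{ij}=0$. Complete row $i$ by adding $D_{ij}\tilde S_{ij}/h$ to the labels. By (7), the two kinds of challenge produce the laws before and after this step. The total advantage is thus at most $np^{-2}+o(1)$, proving the claim.

Now let $\hat S$ be efficient. Project it onto a Frobenius ball of radius $C_1\sqrt{nr}$, chosen to contain $S$ and $\tilde S$ outside an exponentially unlikely event. This raises its risk by at most $o(1)$. Off that event, its normalized loss against $\tilde S$ is bounded by a constant $M$. Since $\mathbb E\|S-\tilde S\|_F^2=O(\tau^2nr)$, its risks against $S$ and $\tilde S$ differ by $o(1)$.

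Consider the test that builds $Y$ by (5), computes the loss of $\hat S$ against $\tilde S$, and accepts with probability $\min(\text{loss}/M,1)$. It is efficient. By the claim, the risk changes by $o(1)$ when $T$ is replaced by $T'$. After that replacement, $\hat S$ is a randomized function of $(D,Y^\circ)$, so Lemma 4.2 applies. The arguments for $\hat\Sigma$ and $\hat u$ are the same, because their losses can be computed from $U$. ∎

*Finite precision.* The reductions here and below use Gaussian sampling, linear algebra and rounding. These can be performed with error $\exp(-p^{C'})$ for any fixed $C'$. The continuous variables being rounded have densities bounded by $\exp(p^{O(1)})$, so for large $C'$ the bits read by a test change with negligible probability. To sample $w$, a circuit stores its histogram on $\lceil p^{C+7}\rceil$ bins. By (4), this costs at most $p^{-7}$ in total variation per draw.

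#### 4.2.2 Proof of Lemma 4.1

Put $N=D\odot G/\sqrt{\kappa n}$, which has iid entries of variance $1/n$. The variables $\varepsilon_{ij}-G_{ij}$ are independent, symmetric and bounded by $h/2$. Given $S$, the variables $(D_{ij}^2-\kappa)S_{ij}$ are independent, centered and uniformly small. Hence, in operator norm and for either $Y$ or $Y^\circ$,

$$B=Z(\kappa L)^{1/2}U^\top+N+o_P(1).\tag{8}$$

Define

$$\mathbf N=\begin{pmatrix}0&N^\top\\N&0\end{pmatrix},\qquad \mathbf V=\begin{pmatrix}U&0\\0&Z\end{pmatrix},\qquad \mathbf A=\begin{pmatrix}0&(\kappa L)^{1/2}\\(\kappa L)^{1/2}&0\end{pmatrix}.$$

Put $\mathbf B=\mathbf N+\mathbf{VAV}^\top$ and $M(t)=\mathbf V^\top(t-\mathbf N)^{-1}\mathbf V$.

We have $\|N\|\to1+\sqrt\gamma<t_\ell$, and $\mathbf V$ is Gaussian and independent of $N$. Apply the Hanson–Wright inequality on a net of the unit sphere of $\mathbb R^{2r}$, which has $e^{o(p)}$ points. Together with the Marchenko–Pastur law, this gives

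$$\big\|M(t)-\mathrm{diag}(m_1(t)I_r,\,m_2(t)I_r)\big\|\to0$$

in probability, uniformly on a small circle around $t_\ell$. Here $m_1,m_2$ are the limiting normalized traces of the two diagonal blocks of the resolvent.

By the Woodbury identity, $\mathbf V^\top(t-\mathbf B)^{-1}\mathbf V=(I-M\mathbf A)^{-1}M$. Its limit splits into one $2\times2$ block per spike, and these are the blocks of the rank-one problem. The block with strength $\ell$ has a simple pole at $t_\ell$, with residue $\frac12(c,\tilde c)^\top(c,\tilde c)$ (Benaych-Georges and Nadakuditi, 2012). Blocks of other strengths are analytic in the disc.

The number of eigenvalues of $\mathbf B$ in the disc is the winding number of $\det(I-M\mathbf A)$. Interpolating linearly between $M$ and its limit keeps this matrix invertible on the circle, so the number is $\operatorname{tr}E_\ell$. Integrating around the circle gives the three identities for $\mathbf B$. The resolvent of $\mathbf B$ is bounded on the circle, so the error in (8) changes the spectral projection by $o_P(1)$. ∎

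#### 4.2.3 Proof of Lemma 4.2

**One spike.** Fix $k$, and drop it from $\lambda,c,\tilde c$. Put $\vartheta=(\sqrt{p/n}\,u_k,Z_k)\sim N(0,I_{p+n}/n)$. Let $\mathcal F_k$ be generated by $(D,Y^\circ,T)$, the factors of all other spikes, and an auxiliary observation $\sqrt{sn}\,\vartheta+N(0,I)$. Let $\bar\vartheta$ and $\Gamma_k$ be the conditional mean and covariance of $\vartheta$ given $\mathcal F_k$.

For $i_p(s)=I(\vartheta;\mathcal F_k)/n$, the Gaussian channel identities (Guo et al., 2005; Payaró and Palomar, 2009) read

$$2i_p'(s)=1+p/n-\mathbb E\|\bar\vartheta\|^2,\qquad 2i_p''(s)=-n\,\mathbb E\|\Gamma_k\|_F^2.\tag{9}$$

Deleting $T$ changes the mutual information by at most $np\int w\log w=o(n)$. We can then subtract the other spikes from $Y^\circ$. As a function of one $D_{ij}^2$, the information has second derivative bounded by $\frac12\mathbb E(\ell_k^{1/2}z_{ik}u_{kj})^4=O(p^{-2})$. Replacing each $D_{ij}^2$ by its mean $\kappa$ therefore costs $O(1)$ in total.

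What remains is the homogeneous rank-one Gaussian model. Theorem 1 of Behne and Reeves (2022), specialized to Gaussian priors, gives

$$2i_p(s)\to\lambda+s(1+\gamma)-F(s),$$

$$F(s)=\max_{0\le\mu,\nu<1}\Big\{\gamma[\mu+\log(1-\mu)]+\nu+\log(1-\nu)+\lambda\mu\nu+s(\gamma\mu+\nu)\Big\}.$$

At $s=0$, a maximizer is either $(0,0)$ or an interior solution of $\gamma\mu/(1-\mu)=\lambda\nu$ and $\nu/(1-\nu)=\lambda\mu$. The only possible interior solution is $(c^2,\tilde c^2)$. Thus the convex function $F$ has $F'(0+)\le Q:=\gamma c^2+\tilde c^2$.

By (9), some point of $[s,2s]$ has $\mathbb E\|\Gamma_k\|_F^2=O(1/(sn))$. By concavity of $i_p$, at that point

$$\mathbb E\|\bar\vartheta\|^2\le\frac{F(3s)-F(2s)}{s}+o(1).$$

Letting $s\to0$ slowly, we obtain a choice of $s\ge1/\log p$ for which

$$\mathbb E\|\bar\vartheta\|^2\le Q+o(1),\qquad \mathbb E\|\Gamma_k\|_F^2=O(\log p/p).\tag{10}$$

These bounds are uniform in $k$, since there are finitely many spike values.

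If $\lambda\le\sqrt\gamma$, then $\bar\vartheta\to0$ in $L^2$. Otherwise, let $(\hat u,\hat z)$ be the singular pair of Lemma 4.1, computed from $Y^\circ$ after subtracting the other spikes. Put $\hat\vartheta=(\sqrt\gamma c\,\hat u,\tilde c\,\hat z)$. Choose its sign to have positive inner product with the auxiliary observation.

Since $sn\to\infty$, Lemma 4.1 gives $\mathbb E\langle\hat\vartheta,\vartheta\rangle\to Q=\|\hat\vartheta\|^2$. As $\hat\vartheta$ is $\mathcal F_k$-measurable, (10) implies $\mathbb E\|\bar\vartheta-\hat\vartheta\|^2\to0$.

The singular vector equations and (8) give $(\hat u,\hat z)=(\psi_k,\tilde\psi_k)+o_P(1)$, where

$$(\psi_k,\tilde\psi_k)=\sqrt\lambda\,(t_{\ell_k}-\mathbf N)^{-1}(\tilde c\,u_k,\ c\,Z_k).$$

Set this vector to zero if $\lambda\le\sqrt\gamma$, or if $\|N\|>(t_{\ell_k}+1+\sqrt\gamma)/2$. In all cases, up to $o(1)$ in $L^2$,

$$\mathbb E[u_k\mid\mathcal F_k]=c_k\psi_k,\qquad \mathbb E[Z_k\mid\mathcal F_k]=\tilde c_k\tilde\psi_k.\tag{11}$$

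When $c_k>0$, both $\|\psi_k\|$ and $\|\tilde\psi_k\|$ tend to one. Together with (10), this proves $\mathbb E\langle\hat u,u_k\rangle^2\le c_k^2+o(1)$ for every unit-vector estimator.

**All spikes.** Given $N$, the pairs $(\psi_k,\tilde\psi_k)$ are independent centered Gaussian vectors whose covariances have norm $O(1/p)$. Hence $\Psi=\sum_k\ell_kc_k^2\psi_k\psi_k^\top$ satisfies

$$\mathbb E\|\Psi\|_F^2=\sum_k\ell_k^2c_k^4+o(r)+O(r^2/p).$$

Let $\bar\Sigma=\mathbb E[\Sigma_S\mid D,Y^\circ,T]$. By Jensen's inequality, $\mathbb E\|\bar\Sigma\|^4=O(1)$ and $\mathbb E\|\bar\Sigma\|_F^2=O(r)$. Condition the $k$-th term of $\mathbb E\langle\bar\Sigma,\Sigma_S\rangle$ on $\mathcal F_k$. By (10), the conditional covariance contributes $O(\sqrt{r\log p/p})=o(1)$ to that term. Substituting (11) costs another $o(1)$. Therefore

$$\mathbb E\|\bar\Sigma\|_F^2=\mathbb E\langle\bar\Sigma,\Sigma_S\rangle=\mathbb E\langle\bar\Sigma,\Psi\rangle+o(r).$$

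By Cauchy–Schwarz, $\mathbb E\|\bar\Sigma\|_F^2\le\sum_k\ell_k^2c_k^4+o(r)$. The least possible squared error is $\mathbb E\|\Sigma_S\|_F^2-\mathbb E\|\bar\Sigma\|_F^2$, and $\mathbb E\|\Sigma_S\|_F^2=\sum_k\ell_k^2+o(r)$. This proves the covariance bound.

For denoising, repeat the argument with $S/\sqrt n$ in place of $\Sigma_S$ and with $\Psi=\sum_k\ell_k^{1/2}c_k\tilde c_k\tilde\psi_k\psi_k^\top$. ∎

#### 4.2.4 Proof of Lemma 4.3

By (4), at least one of the following holds:

- (A) $\Delta\ge p^{\alpha/2}$;
- (B) $r\ge p^{\alpha/2}$.

Take $m=\lfloor p^{\alpha/4}\rfloor$ and a prime $q\in[p^{C+6},2p^{C+6}]$. We transform $p$ LWE samples $(A_j,b_j)$ into (6). Outside an event of probability $p^{-\omega(1)}$, all errors and all coordinates of $\sigma$ are at most $m$ in absolute value. Fix such a $\sigma$. Note that $\Lambda\sqrt r=e^\Delta/\log p$.

**Step 1: Move to a torus.** Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. In case (A), set

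$$t_j=\sum_{l=1}^mA_{jl}q^{-l}+q^{-m}\,\mathrm{Unif}[0,1),\qquad \sigma'=\sum_{l=1}^m\sigma_lq^{l-1}.$$

The fractional part of $q^{l-1}t_j$ is then within $1/q$ of $A_{jl}/q$. In case (B), set $t_j=(A_j+\mathrm{Unif}[0,1)^m)/q$ and $\sigma'=\sigma$.

In both cases $t_j$ is uniform on a unit cube of dimension at most $r$, the vector $\sigma'$ has integer entries, and

$$b_j/q=\langle t_j,\sigma'\rangle+\mathrm{err}_j\bmod1,\qquad|\mathrm{err}_j|\le2m^2/q.$$

**Step 2: Make the samples Gaussian.** Replace each coordinate of $t_j$ by an $N(0,d_j^2\log^2p)$ variable conditioned to have that fractional part. This leaves $\langle t_j,\sigma'\rangle$ unchanged modulo one. By Poisson summation, the fractional part of such a Gaussian is within $\exp(-c\log^2p)$ of uniform in total variation. The lifted coordinates are therefore equally close to unconditioned Gaussians.

Divide by $d_j\log p$, and append fresh Gaussian coordinates to obtain $\xi_j\in\mathbb R^r$. Let $v$ be $\sigma'\log p$, padded with zeros. The labels $b_j/q$ now equal $d_j\langle\xi_j,v\rangle+\mathrm{err}_j$ modulo one.

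**Step 3: Make the secret Gaussian.** For any known $v'$, adding $d_j\langle\xi_j,v'\rangle$ to the labels changes the secret to $v+v'$.

In case (A), draw $v'\sim N(0,\Lambda^2I_r)$. We have $\|v\|\le q^m\log p$ and $\Lambda\ge e^\Delta/p$, so $\|v\|/\Lambda=p^{-\omega(1)}$. Hence $v+v'$ is within $p^{-\omega(1)}$ of $N(0,\Lambda^2I_r)$ in total variation.

In case (B), suppose for now that the integer $\|\sigma\|^2\le m^3$ is known. Draw $R$ with the law of $\Lambda\|g\|$. With probability $1-e^{-cr}$,

$$R\ge\frac{p^\alpha}{2\log p}>m^{3/2}\log p\ge\|v\|.$$

Take $v'=(R^2-\|v\|^2)^{1/2}e_{m+1}$, so that $\|v+v'\|=R$. Then apply one Haar orthogonal matrix $O$ to all the $\xi_j$. The new secret $O(v+v')$ is $N(0,\Lambda^2I_r)$. It is independent of the rotated samples, by their rotational invariance.

**Step 4: Add the jitter.** Add fresh $\omega_j\sim w$ to the labels. Since $\|w(\cdot+t)-w\|_1\le V(w)|t|$, deleting all the $\mathrm{err}_j$ changes the joint law by at most $2p^{C+1}m^2/q$. The output is thus within $p^{-3}$ of (6). If instead the $b_j$ are uniform on $\mathbb Z_q$, the same shift bound puts the output within $p^{-3}$ of the law with uniform labels.

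**Conclusion.** Suppose a test has advantage above $p^{-2}$ for infinitely many $p$. Run it on $p^5$ transformed batches, which are independent given $\sigma$. Compare its acceptance frequency with the midpoint of its two acceptance probabilities, stored in the circuit. This identifies the input with error probability $e^{-cp}$.

In case (B), do this for every candidate value of $\|\sigma\|^2$, and answer "LWE" if any run does. On uniform input, every candidate produces uniform labels, so the total error remains small. Since $p$ and $q$ are polynomial in $m$, this contradicts Assumption LWE. ∎

Under the stronger assumption stated after Thm. 2.1, use the construction of case (A) with $m=\lceil(\log p)^{2/b}\rceil$. It requires only $m\log q=o(\Delta)$ and $m/\log p\to\infty$.

### 4.3 Proof of Thm. 3.1

Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\Theta_{ij}=\chi(S_{ij}/h)$. Assign each observed entry independently to a first part with probability $1/\log p$, and otherwise to a second part. Let $M^{(1)},M^{(2)}$ be the resulting masks, and put $\delta_1=\delta/\log p$.

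#### 4.3.1 Estimating the remainders

Let $W_{ij}=M^{(1)}_{ij}\chi(Y_{ij}/h)/(\delta_1a)$. Given $S$, these variables are independent. They have mean $\Theta_{ij}$, modulus at most $1/(\delta_1|a|)\le p$, and second moment $1/(\delta_1a^2)$.

Consider products $S'$ of $n\times r$ and $r\times p$ matrices whose entries are multiples of $hp^{-10}$ bounded by $p$. The associated arrays $\Theta'=\chi(S'/h)$ form a set of size $e^{O(pK)}$. With probability tending to one, one of them is entrywise within $p^{-6}$ of $\Theta$. Let $\hat\Theta$ maximize $\mathrm{Re}\langle W,\Theta'\rangle$ over this set. Then $\mathrm{Re}\langle W,\hat\Theta-\Theta\rangle\ge-1$.

For a fixed $\Theta'$ with $\|\Theta'-\Theta\|_F^2=x\ge4$, the variable $\mathrm{Re}\langle W,\Theta'-\Theta\rangle$ has mean $-x/2$. By Bernstein's inequality, it is at least $-1$ with probability at most $\exp(-c\delta_1a^2x)$. A union bound and $\log p\le K$ give

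$$\frac1{np}\|\hat\Theta-\Theta\|_F^2=O_P\!\left(\frac K{\delta_1a^2p}\right)=o_P(K^{-4}).\tag{12}$$

#### 4.3.2 Finding sums that do not wrap around

Choose a random set $I$ of $J=\lceil C_0K\rceil$ rows, where $C_0$ is a large constant. For $\beta\in\{\pm1\}^I$, define

$$\hat\theta^\beta_j=\prod_{i\in I}\hat\Theta_{ij}^{\beta_i},\qquad x^\beta=\frac1{h\sqrt p}\sum_{i\in I}\beta_ix_i,\qquad\theta_j^\beta=\chi(\langle\xi_j,x^\beta\rangle)=\prod_{i\in I}\Theta_{ij}^{\beta_i}.$$

All factors have modulus one. By (12), Markov's inequality and the triangle inequality,

$$\max_\beta p^{-1/2}\|\hat\theta^\beta-\theta^\beta\|=o_P(JK^{-2})=o_P(1/K).\tag{13}$$

With probability tending to one, all $x^\beta$ lie in the ball of radius $p/h$. Apply Hoeffding's inequality on a $p^{-2}$-net of this ball, which has $e^{O(K)}$ points. Uniformly on the ball,

$$\frac1p\sum_j|\chi(\langle\xi_j,x\rangle)-1|^2=2\big(1-e^{-2\pi^2\|x\|^2}\big)+O_P(\sqrt{K/p}).\tag{14}$$

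The error is $o_P(K^{-2})$ by hypothesis.

*Accept* $\beta$ if $p^{-1/2}\|\hat\theta^\beta-\mathbf 1\|\le7/K$. By (13) and (14), with probability tending to one, every $\beta$ with $\|x^\beta\|\le1.1/K$ is accepted, and every accepted $\beta$ has $\|x^\beta\|\le2/K$.

Since $\max_j\|\xi_j\|=O_P(\sqrt K)$, accepted vectors have $\max_j|\langle\xi_j,x^\beta\rangle|=o_P(1)$. Linearizing the sine gives, uniformly over accepted $\beta$ and in Euclidean norm,

$$v^\beta:=\frac K{2\pi\sqrt p}\,\mathrm{Im}\,\hat\theta^\beta=K\,Ux^\beta+o_P(1).\tag{15}$$

#### 4.3.3 These sums recover the subspace

For $l\le r$, let $\mathcal B_l$ be the cube of side $K^{-2}$ centered at $e_l/K$. Let $N_l$ count the $\beta$ with $x^\beta\in\mathcal B_l$. We show that $\mathbb P(N_l=0)\to0$, uniformly in $l$.

The coordinates of $x^\beta$ are independent Gaussians with variances $J\ell_k/(h^2p)$. Since $h\le\sqrt{r/p}$, these lie between $1$ and $(p/h)^2$ for large $p$. On $\mathcal B_l$, the density of $x^\beta$ is therefore $1-o(1)$ times its maximum. Let $\pi_0$ be that maximum times the volume of the cube. Then $\pi_0\ge e^{-C_2K}$ for an absolute constant $C_2$. For large $C_0$,

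$$\mathbb EN_l=(1-o(1))\,2^J\pi_0\to\infty .$$

Let $\rho=\langle\beta,\beta'\rangle/J$. If $|\rho|<1$, bounding the joint Gaussian density by its maximum gives

$$\mathbb P(x^\beta,x^{\beta'}\in\mathcal B_l)\le\pi_0^2(1-\rho^2)^{-r/2}.$$

The probability is zero if $\rho=-1$. Now let $\beta,\beta'$ be independent and uniform, and split according to whether $\rho^2\le1/2$. Since $1-\rho^2\ge1/J$ when $|\rho|<1$,

$$\mathbb E\big[(1-\rho^2)^{-r/2};\,|\rho|<1\big]\le\mathbb Ee^{r\rho^2}+2J^{r/2}e^{-J/4}\le(1-2r/J)^{-1/2}+o(1)\to1 .$$

Thus $\mathbb EN_l^2\le\mathbb EN_l+(1+o(1))(\mathbb EN_l)^2$, and Chebyshev's inequality proves the claim.

If $x^\beta\in\mathcal B_l$, then $\|Kx^\beta-e_l\|\le\sqrt r/K\to0$. Such a $\beta$ is accepted, and $v^\beta=u_l+o_P(1)$ by (15). This happens for all but $o_P(r)$ indices $l$.

Choose an $r$-dimensional subspace that minimizes the largest distance to the accepted vectors $v^\beta$, and let $\Pi$ be the projection onto it. By (15), the column space of $U$ achieves distance $o_P(1)$, so the minimizer does too. Hence

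$$\|(I-\Pi)U\|_F^2=o_P(r).$$

The model is symmetric in its two Gaussian factors. Using columns in place of rows gives a rank-$r$ projection $\Pi'$ with $\|(I-\Pi')Z\|_F^2=o_P(r)$. It follows that $\|S-\Pi'S\Pi\|_F^2=o_P(nr)$.

#### 4.3.4 The final estimators

Put $\delta'=(\delta-\delta_1)/(1-\delta_1)$ and $\tilde Y=M^{(2)}\odot Y/\delta'$. Condition on $S$, the first part of the data, and $\Pi,\Pi'$. We may assume $\max|S_{ij}|\le1$. The entries of $\tilde Y$ are then independent, with means $(1-M^{(1)}_{ij})S_{ij}$ and variances $O(1/\delta)$. Therefore

$$\mathbb E\|\Pi'(\tilde Y-\mathbb E\tilde Y)\Pi\|_F^2=O(r^2/\delta)=o(nr).$$

Also $\|M^{(1)}\odot S\|_F^2=O_P(\delta_1nr)=o_P(nr)$. Combining these bounds gives $\|\Pi'\tilde Y\Pi-S\|_F^2=o_P(nr)$.

Let $\hat S$ be $\Pi'\tilde Y\Pi$ with its singular values capped at $4\sqrt{n\max_k\ell_k}$. Capping is a projection onto a convex set that contains $S$ with probability tending to one, so the error bound is preserved.

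Put $\hat\Sigma=\hat S^\top\hat S/n$. Since $\|Z^\top Z-I_r\|=o_P(1)$, we obtain $\|\hat\Sigma-\Sigma_S\|_F^2=o_P(r)$. Both normalized losses are uniformly integrable, so both risks vanish. ∎

### 4.4 Proof of Prop. 3.3

**Part 1.** This follows from (5) and Lemma 4.2.

**Part 2.** With probability tending to one, $\max|S_{ij}|<h/4$. Subtracting the nearest multiple of $h$ from an observed entry then returns $S_{ij}$ with error at most $h/p$. Fill the missing entries with zeros and divide by $\delta$. The result is within $o_P(\sqrt n)$ of $S$ in operator norm. Its best rank-$r$ approximation is therefore within $o_P(\sqrt{nr})$ of $S$ in Frobenius norm. Cap the singular values and form $\hat\Sigma$ as in Sec. 4.3.4.

**Part 3.** Here $K=O(\log p)$. We can skip Sec. 4.3.1 and take $\hat\Theta=\chi(Y/h)$, whose entrywise error is $O(1/p)$. The search in Sec. 4.3.2 covers $2^J=p^{O(1)}$ sign vectors.

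Since $r$ is fixed, all $r$ cubes are hit with probability tending to one. The minimization in Sec. 4.3.3 can therefore be restricted to spans of $r$ accepted vectors, of which there are polynomially many.

These steps read only $J$ rows and $J$ columns. In Sec. 4.3.4, take those entries as the first part and set $\delta'=1$. They carry an $o_P(1)$ fraction of $\|S\|_F^2$, so the same bounds hold. ∎
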